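\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\vspace{1ex}\noindent{\bf #1.}}
\def\paranodot#1{\vspace{1ex}\noindent{\bf #1}}
\def\qed{\hspace*{\fill}$\Box$\par\vspace{1ex}}
\def\M{{\cal M}}\def\X{{\cal X}}\def\Y{{\cal Y}}\def\F{{\cal F}}\def\G{{\cal G}}
\def\R{\mathbb R}\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\sc Pareto Optimality of Bayes Mixtures\\ Characterizes Expected Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When performance is measured by expected loss, no predictor improves on a Bayes mixture in all environments of its class, and for finite classes every other predictor is improved on by a mixture. We prove the converse. Let $\F(\nu,\rho)$ be any continuous measure of the performance of predictor $\rho$ in environment $\nu$ that improves as $\rho$ moves straight towards $\nu$. If there are at least four outcomes, as there are for every alphabet and horizon $n\ge2$, the following are equivalent: all Bayes mixtures are Pareto-optimal; mixtures of at most three environments are Pareto-optimal; the mixtures form a complete class; there is a single loss function such that, in every environment, $\F$ is locally an increasing function of the expected loss. No differentiability, convexity or additivity is assumed. The numbers three and four cannot be lowered. For measures that are summed over time, the summand must be exactly a Bregman divergence. Among measures obeying data processing, only rescalings of relative entropy qualify. The necessity of expected loss extends to decision problems with at least three continuous action parameters.
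\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Bayesian sequence prediction; Pareto-optimality; complete class theorem; expected loss; Bregman divergence; relative entropy.
\end{quote}
\tableofcontents

\section{Introduction}

A forecaster who does not know which process generates the data can average the candidate processes and predict with the resulting Bayes mixture $\xi$. Is this the right thing to do? The answer may depend on how forecasts are judged. One user cares about code length, another about the Hellinger distance from the truth, and a third about the risk of an investment based on the forecast. For which of them is $\xi$ optimal?

Hutter \cite[Sec.~5.2]{Hut03} proved that $\xi$ is Pareto-optimal for every expected loss: no predictor does at least as well in all environments of the class $\M$ and better in one. He observed that this fails for certain other performance measures, and he asked under which conditions the mixtures are also complete, so that no other predictors need to be considered. His positive result, like the complete class theorems going back to Wald \cite{Wal50}, assumes that performance is an expected loss. We show that this assumption is necessary. Either optimality property forces a loss function to exist, although both refer only to how predictors are {\em ranked} within each environment. This answers Hutter's question as far as conditions on a continuous performance measure are concerned.

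\paranodot{Section \ref{secSetup}} defines mixtures, performance measures, Pareto-optimality and completeness.

\paranodot{Section \ref{secMain}} states and proves the characterization, Theorem \ref{thMain}. The central step shows that the environments which are indifferent between two nearby predictors form a hyperplane. It rotates a predictor about a line of environments without changing its performance in any of them. The loss function is then assembled from these hyperplanes.

\paranodot{Section \ref{secApp}} treats measures that are summed over time, for every finite alphabet, and gives an ordinal characterization of relative entropy.

\paranodot{Section \ref{secAct}} extends the necessity of expected loss to problems in which only an action, and not the whole predictive distribution, is evaluated.

\paranodot{Section \ref{secMisc}} shows that the statement is sharp and compares it with earlier work.

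\paranodot{Section \ref{secSum}} collects the conclusions.

\vspace{1ex}
The closest earlier converses assume that $\F$ is a norm \cite{Kak39,Phe58,DM86}, or that $\xi$ minimizes the numerical average of $\F$ \cite{Sav71,BGW05}, or that the environments preferring one act to another form a convex set \cite{GS03}. Section \ref{secComp} gives details.

\section{Setup and Optimality Notions}\label{secSetup}

Section \ref{secMix} introduces mixtures, Section \ref{secPerf} the two optimality properties, and Section \ref{secLoss} the measures that come from a loss function.

\subsection{Sequences and Mixtures}\label{secMix}

Let $\X$ be an alphabet of size $N\ge2$ and let $n$ be a horizon. Environments and predictors are elements of
\[
 \Omega:=\{\mbox{strictly positive probability distributions on }\X^n\},
\]
an open convex subset of a Euclidean affine space of dimension $d=N^n-1$. Leaving out the boundary allows measures such as relative entropy, and only strengthens the necessity statements below. A {\em mixture} of a finite or countable class $\M\subset\Omega$ is
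\[
 \xi=\sum_{\nu\in\M}w_\nu\nu,\qquad w_\nu>0,\qquad\sum_{\nu\in\M}w_\nu=1.
\]
It lies in the convex hull $\conv\M$, since $d$ is finite. Prediction of a single symbol after a fixed history is the case $n=1$, with posterior weights. A {\em flat} is an affine subspace. Closed and open segments are written $[\nu,\tau]$ and $(\nu,\tau)$.

\subsection{Performance Measures}\label{secPerf}

A performance measure is a function $\F:\Omega\times\Omega\to\R$, where small $\F(\nu,\rho)$ means that $\rho$ does well in environment $\nu$. We write $\rho\preceq_\nu\sigma$ for $\F(\nu,\rho)\le\F(\nu,\sigma)$, use $\prec_\nu$ and $\sim_\nu$ accordingly, and denote the sublevel sets by
\[
 A(\nu,\rho):=\{\sigma\in\Omega:\sigma\preceq_\nu\rho\}.
\]
We call $\F$ {\em regular} if it is continuous and $\F(\nu,\cdot)$ strictly increases along every ray starting at $\nu$. For instance, a continuous $\F$ is regular if it is convex in $\rho$ with its unique minimum at $\rho=\nu$.

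\begin{definition}[Pareto Optimality and Completeness]
A predictor $\rho$ {\em dominates} $\sigma$ on $\M$ if $\rho\preceq_\nu\sigma$ for all $\nu\in\M$ and $\rho\prec_\nu\sigma$ for some $\nu\in\M$. A predictor is {\em Pareto-optimal} if no $\rho\in\Omega$ dominates it. The mixtures are {\em complete} for $\M$ if every $\sigma\in\Omega\setminus\conv\M$ is dominated by an element of $\conv\M$.
\end{definition}

\subsection{Expected Loss}\label{secLoss}

If predicting $\rho$ costs $\ell_{x\rho}$ when the outcome is $x\in\X^n$, the expected loss is
\[
 \ell_\rho(\nu):=\sum_x\nu(x)\,\ell_{x\rho}.
\]
Thus a loss assigns an affine function $\ell_\rho$ to every $\rho$. We call it {\em proper} if $\rho\mapsto\ell_\rho$ is continuous and $\ell_\nu(\nu)<\ell_\rho(\nu)$ for $\rho\ne\nu$. In that case $-\ell_\rho$ supports $\Phi(\nu):=-\ell_\nu(\nu)$ at $\rho$ and only there. So $\Phi$ is strictly convex and continuously differentiable, and the regret is the {\em Bregman divergence}
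\begin{equation}\label{eqBreg}
 B(\nu,\rho):=\ell_\rho(\nu)-\ell_\nu(\nu)=\Phi(\nu)-\Phi(\rho)-\nabla\Phi(\rho)\cdot(\nu-\rho).
\end{equation}
Conversely, every such $\Phi$ comes from a proper loss \cite{Sav71}.

\begin{definition}[Decision-Theoretic Measures]
A loss $\ell$ {\em represents} $\F$ on $V\subseteq\Omega$ if
\[
 \rho\preceq_\nu\sigma\iff\ell_\rho(\nu)\le\ell_\sigma(\nu)\qquad\mbox{for all $\rho,\sigma\in V$ and all $\nu\in\Omega$.}
\]
We call $\F$ {\em decision-theoretic} if there is one proper loss on $\Omega$ that represents $\F$ on a neighborhood of every point.
\end{definition}

\section{Characterization of Optimality}\label{secMain}

Section \ref{secStat} states the main theorem. Its proof has three parts. Section \ref{secFlat} shows that indifference sets are flat, Section \ref{secCon} constructs the loss, and Section \ref{secSuff} proves the reverse implications.

\subsection{Main Result}\label{secStat}

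\begin{theorem}[Optimality Characterizes Expected Loss]\label{thMain}
Let $d\ge3$ and let $\F$ be regular. The following are equivalent.
\begin{itemize}\itemsep0pt
\item[(i)] For every finite or countable $\M$, every mixture of $\M$ is Pareto-optimal.
\item[(ii)] For every $\M$ with $|\M|\le3$, every mixture of $\M$ is Pareto-optimal.
\item[(iii)] For every finite $\M$, the mixtures are complete.
\item[(iv)] $\F$ is decision-theoretic.
\end{itemize}
The loss in (iv) is unique up to $\ell_{x\rho}\mapsto c\,\ell_{x\rho}+b_x$ with $c>0$. If all $A(\nu,\rho)$ are compact, then (iv) holds if and only if
\begin{equation}\label{eqGlobal}
 \F(\nu,\rho)=g_\nu\Big(\sum_x\nu(x)\,\ell_{x\rho}\Big)\qquad\mbox{for all }\nu,\rho\in\Omega,
\end{equation}
with a proper loss $\ell$ and strictly increasing functions $g_\nu$.
\end{theorem}

The functions $g_\nu$ are unavoidable, since rescaling performance separately in each environment does not affect dominance. The theorem says that locally this is the only freedom. Under any other regular measure, some mixture of at most three environments is dominated.

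The condition $d\ge3$ holds for $n\ge2$ with any alphabet, and for $n=1$ with $N\ge4$. For $(ii)\Rightarrow(iv)$ it suffices that $\F$ is continuous and $\nu\prec_\nu\rho$ for $\rho\ne\nu$. Indeed, if $\sigma\in(\nu,\rho)$, then $\rho\prec_\rho\sigma$, so Pareto-optimality of $\sigma$ on $\{\nu,\rho\}$ gives $\sigma\prec_\nu\rho$.

\subsection{Proof of Theorem \ref{thMain}: Indifference Sets Are Flat}\label{secFlat}

Clearly $(i)$ implies $(ii)$. In this and the next subsection we assume $(ii)$ or $(iii)$ and derive $(iv)$. We use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{Fan61}: if $\M$ is finite and closed sets $C_\nu$ satisfy $\conv\M'\subseteq\bigcup_{\nu\in\M'}C_\nu$ for all $\M'\subseteq\M$, then the $C_\nu$ have a common point.

\begin{lemma}[Projection and Reflection]\label{lemBasic}\hfill
\begin{itemize}\itemsep0pt
\item[(a)] If $K\subset\Omega$ is nonempty, compact, convex and of dimension at most 2, then for every $\sigma\in\Omega$ there is $\rho\in K$ with $\rho\preceq_\nu\sigma$ for all $\nu\in K$.
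\item[(b)] If $\sigma\in(\nu,\tau)$ and $\rho\preceq_\tau\sigma$, then $\sigma\preceq_\nu\rho$.
\item[(c)] Let $\sigma\in(\nu,\tau)$ and $\rho\ne\sigma$, and let $E$ be a plane containing $\nu,\tau,\rho$. If $\rho\preceq_{\tau'}\sigma$ for all $\tau'\in E$ near $\tau$, then $\sigma\prec_\nu\rho$.
\end{itemize}
\end{lemma}

\paradot{Proof}
For (a), the sets $C_\nu:=K\cap A(\nu,\sigma)$ are compact, so it suffices to find a common point for $\nu$ in a finite set $\M\subset K$. Under $(iii)$ this is immediate. Under $(ii)$, let $\xi\in\conv\M'$ with $\M'\subseteq\M$. By Carath\'eodory's theorem, $\xi$ is a mixture of at most three elements of $\M'$. Since $\sigma$ does not dominate it, $\xi\in C_\nu$ for one of them. The lemma quoted above applies.

For (b) and (c), first assume $(iii)$, and suppose $\rho\preceq_\nu\sigma$ and $\rho\preceq_\tau\sigma$. By regularity, every point of $[\nu,\tau]$ other than $\sigma$ is strictly worse than $\sigma$ for $\nu$ or for $\tau$. If $\rho\notin[\nu,\tau]$, some point of the segment would dominate $\rho$, and hence $\sigma$, on $\{\nu,\tau\}$. This is impossible, so $\rho=\sigma$, which proves both claims.

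Now assume $(ii)$. Then (b) is Pareto-optimality of $\sigma$ on $\{\nu,\tau\}$. For (c), write $\sigma=w\nu+(1-w)\tau$ and define $\tau'$ by $\sigma=w\nu+\eps\rho+(1-w-\eps)\tau'$. For small $\eps>0$ the point $\tau'\in E$ is near $\tau$. Since $\rho\prec_\rho\sigma$, the relation $\rho\preceq_\nu\sigma$ would make $\rho$ dominate $\sigma$ on $\{\nu,\rho,\tau'\}$.\qed

The next lemma replaces the differential calculus that is not available to us. We turn a predictor about an axis in many small steps. By (a), no step harms an environment on the axis. By (b), no step helps an environment behind the axis. In the limit the whole axis is indifferent.

\begin{lemma}[Rotation]\label{lemRot}
Let $L$ be a point or a line, and let $E\supset L$ be a flat of dimension $\dim L+2$. Denote by $P_\theta$ the closed half-flats of $E$ bounded by $L$, indexed by their angle. Let $\xi\in P_0\cap\Omega$ and $0<\Theta<\pi$, and suppose that $A(\mu,\xi)$ is compact for some $\mu\in L\cap\Omega$. Then there is $\xi'\in P_\Theta\cap\Omega$ with
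\[
 \xi\sim_\nu\xi'\ \mbox{ for }\nu\in L\cap\Omega,\qquad
 \xi\preceq_\nu\xi'\ \mbox{ for }\nu\in P_\varphi\cap\Omega,\ \ \Theta-\pi\le\varphi\le0.
\]
\end{lemma}

\paradot{Proof}
Put $A:=A(\mu,\xi)\cap E$, and fix a compact convex $K\subset E\cap\Omega$ that contains $A$ in its interior relative to $E$. For an integer $m$ let $\delta:=\Theta/m$ and $\sigma_0:=\xi$. Obtain $\sigma_{j+1}$ by applying Lemma \ref{lemBasic}(a) to $\sigma_j$ and the set $K\cap P_{(j+1)\delta}$. Then $\sigma_{j+1}\preceq_\nu\sigma_j$ for all $\nu\in L\cap K$. Taking $\nu=\mu$ shows that all $\sigma_j$ lie in $A$. Let $\xi_K\in A\cap P_\Theta$ be a limit point of the endpoints $\sigma_m$ as $m\to\infty$. Then
\begin{equation}\label{eqAxis}
 \xi_K\preceq_\nu\xi\qquad\mbox{for }\nu\in L\cap K.
\end{equation}

Now fix $\nu\in(P_\varphi\cap\Omega)\setminus L$ with $\Theta-\pi<\varphi<0$. Let $r_j$ and $r$ be the distances of $\sigma_j$ and $\nu$ from $L$, and for $j<m$ put
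\[
 \beta_j:=(j+1)\delta-\varphi,\qquad
 a_j:=\frac{r_j\sin\delta}{r\sin\beta_j},\qquad
 \tau_j:=\frac{\sigma_j-a_j\nu}{1-a_j}.
\]
The $\beta_j$ lie in $[-\varphi,\Theta-\varphi]\subset(0,\pi)$, so $\max_ja_j\to0$ as $m\to\infty$. Identify the plane orthogonal to $L$ in $E$ with $\mathbb C$, so that $P_{(j+1)\delta}$ becomes the nonnegative real axis. Then $(1-a_j)\tau_j$ projects to
\[
 r_je^{-i\delta}-a_jre^{-i\beta_j}=r_j\,\frac{\sin(\beta_j-\delta)}{\sin\beta_j}\ge0.
\]
Hence, for large $m$ and all $j<m$, we have $\tau_j\in K\cap P_{(j+1)\delta}$ and therefore $\sigma_{j+1}\preceq_{\tau_j}\sigma_j$. If $r_j>0$, then $\sigma_j\in(\nu,\tau_j)$, and Lemma \ref{lemBasic}(b) gives $\sigma_j\preceq_\nu\sigma_{j+1}$. If $r_j=0$, then $\tau_j=\sigma_j$, which forces $\sigma_{j+1}=\sigma_j$.

Thus $\xi\preceq_\nu\sigma_m$ for all large $m$, and so $\xi\preceq_\nu\xi_K$. By continuity in $\nu$ this extends to all points of $\Omega$ in the closed wedge $\Theta-\pi\le\varphi\le0$, which contains $L$. Together with (\ref{eqAxis}) we get indifference on $L\cap K$. Finally let $K$ increase to $E\cap\Omega$ and take a limit point $\xi'$ of the $\xi_K$ in $A$.\qed

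\begin{lemma}[Lines]\label{lemLine}
Let two distinct environments $\mu,\nu$ be indifferent between $\xi$ and $\rho\ne\xi$, and let $A(\mu,\xi)$ be compact. Then every environment on the line $L$ through $\mu$ and $\nu$ is indifferent between $\xi$ and $\rho$.
\end{lemma}

\paradot{Proof}
Since $\xi\sim_\mu\rho$, we have $\xi\ne\mu$. By regularity and compactness, the level set $S:=\{\sigma:\sigma\sim_\mu\xi\}$ meets every ray from $\mu$ exactly once. We first claim that
\begin{equation}\label{eqInj}
 \mbox{$\F(\nu,\cdot)$ is injective on $S\cap P$ for every closed half-plane $P$ bounded by $L$.}
\end{equation}
Measure angles in $P$ at $\mu$, starting from the ray through $\nu$, and let $\sigma(\theta)$ be the point of $S$ at angle $\theta\in[0,\pi]$. Apply Lemma \ref{lemRot} with axis $\{\mu\}$, in both orientations of the plane. For $0<\theta'-\theta<\pi$ and $\tau\in P\cap\Omega$ at angle $\varphi$, it gives
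\begin{equation}\label{eqMono}
 \sigma(\theta)\preceq_\tau\sigma(\theta')\ \mbox{ if }\varphi\le\theta,\qquad
 \sigma(\theta')\preceq_\tau\sigma(\theta)\ \mbox{ if }\varphi\ge\theta'.
\end{equation}
In particular $\F(\nu,\sigma(\theta))$ is nondecreasing in $\theta$. Suppose it is constant on an open interval, and take $\theta$ in this interval. Choose $\tau\in\Omega$ with $\sigma(\theta)\in(\nu,\tau)$. Its angle $\varphi$ lies in $(\theta,\pi)$. Take $\theta'\in(\theta,\varphi)$ in the same interval. By (\ref{eqMono}), $\sigma(\theta')\preceq_{\tau'}\sigma(\theta)$ for all $\tau'$ near $\tau$ in the plane. Lemma \ref{lemBasic}(c) gives $\sigma(\theta)\prec_\nu\sigma(\theta')$, a contradiction. This proves (\ref{eqInj}).

Since $d\ge3$, there is a three-dimensional flat containing $L$, $\xi$ and $\rho$. Index its half-planes bounded by $L$ so that $\xi\in P_0$ and $\rho\in P_\Theta$ with $0\le\Theta\le\pi$. By (\ref{eqInj}), $\Theta>0$. Two applications of Lemma \ref{lemRot}, with axis $L$ and angle $\Theta/2$, give $\xi'\in P_\Theta$ such that all of $L\cap\Omega$ is indifferent between $\xi$ and $\xi'$. Then $\xi'\sim_\mu\rho$ and $\xi'\sim_\nu\rho$, so $\xi'=\rho$ by (\ref{eqInj}).\qed

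\begin{lemma}[Hyperplanes]\label{lemFlat}
Every $o\in\Omega$ is the center of an open ball $U\subset\Omega$ with the following property. For distinct $\rho,\sigma\in U$ there is an affine function $h_{\rho\sigma}$ with unit gradient such that
\[
 \sign h_{\rho\sigma}(\nu)=\sign\big(\F(\nu,\rho)-\F(\nu,\sigma)\big)\qquad\mbox{for all }\nu\in\Omega.
\]
\end{lemma}

\paradot{Proof}
Take a closed ball $Q\subset\Omega$ centered at $o$. Since $\F(o,o)<\min_{\partial Q}\F(o,\cdot)$, there is a smaller ball $U$ with $\F(\mu,\rho)<\min_{\partial Q}\F(\mu,\cdot)$ for all $\mu,\rho\in U$. By regularity $A(\mu,\rho)\subseteq Q$, so these sublevel sets are compact.

Let $I:=\{\nu:\rho\sim_\nu\sigma\}$. By Lemma \ref{lemLine}, the line through two points of $I\cap U$ stays in $I$ as long as it stays in $\Omega$. Hence $I\cap U$ is convex. It equals $H\cap U$, where $H$ is its affine hull, as one sees by joining a point of $H\cap U$ to a relative interior point of $I\cap U$. Since $\rho\prec_\rho\sigma$ and $\sigma\prec_\sigma\rho$, the flat $H$ separates $\rho$ from $\sigma$ in $U$, so it is a hyperplane.

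Fix $\mu\in I\cap U$. For $\nu\in\Omega\setminus\{\mu\}$ pick $\nu'\in(\mu,\nu)\cap U$. Lemma \ref{lemLine} shows that $\nu\in I$ if and only if $\nu'\in I$. Hence $I=H\cap\Omega$. The sign of $\F(\cdot,\rho)-\F(\cdot,\sigma)$ is constant on each side of $H$, and it differs at $\rho$ and $\sigma$.\qed

\subsection{Proof of Theorem \ref{thMain}: Construction of the Loss}\label{secCon}

We now rescale the $h_{\rho\sigma}$ so that they become differences $\ell_\rho-\ell_\sigma$. The use of transitivity on triangles follows Gilboa and Schmeidler \cite{GS03}. Here we must also ensure that the hyperplanes meet inside $\Omega$, and derive the nondegeneracy that they assume.

\begin{lemma}[Local Loss]\label{lemLocal}
Every $o\in\Omega$ is the center of a ball $V$ on which $\F$ is represented by a continuous family $(\ell_\rho)_{\rho\in V}$ of affine functions.
\end{lemma}

\paradot{Proof}
Take $U$ from Lemma \ref{lemFlat}. The function $h_{a\rho}$ depends continuously on $\rho\ne a$. Indeed, as $\rho'\to\rho$ the $h_{a\rho'}$ stay bounded. On $\Omega$, any limit point is $\ge0$ where $h_{a\rho}>0$ and $\le0$ where $h_{a\rho}<0$. Having unit gradient, it equals $h_{a\rho}$.

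{\em Triangles.} Call three distinct points $a,b,c\in U$ a {\em wide triangle} if two of $h_{ab},h_{bc},h_{ca}$ have gradients $u,u'$ with $|u\cdot u'|\le0.9$. Shrink $U$ so that any two hyperplanes that meet $U$ and have such normals intersect inside $\Omega$. Every wide triangle then satisfies
\begin{equation}\label{eqTri}
 \alpha h_{ab}+\beta h_{bc}+\gamma h_{ca}=0\qquad\mbox{for some }\alpha,\beta,\gamma>0.
\end{equation}
To see this, suppose $u,u'$ belong to $h_{ab},h_{bc}$. By transitivity $h_{ac}$ vanishes on their common zeros in $\Omega$, so $h_{ac}=\alpha h_{ab}+\beta h_{bc}$. There are points of $\Omega$ with $h_{ab}>0=h_{bc}$, and there transitivity gives $h_{ac}>0$. So $\alpha>0$, and likewise $\beta>0$.

{\em Three reference points.} Let $W$ be a two-dimensional space of directions and $e\perp W$ a unit vector. For a small fixed $r>0$ and small $\delta>0$, apply Lemma \ref{lemBasic}(a) to $o$ and the disc $\{o+\delta e+v:v\in W,\ |v|\le r\}$. This gives a point $a\ne o$ of the disc. From $a\preceq_{o+\delta e}o$ and compactness we get $a\to o$ as $\delta\to0$. Now $h_{ao}(o)>0$, whereas $h_{ao}\le0$ on the disc. So the gradient of $h_{ao}$ has a component of length at most $\delta/r$ in $W$.

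Start with any $a_1\in U\setminus\{o\}$ and use this construction twice, with $W$ containing the gradients found so far. We obtain $a_1,a_2,a_3$ for which the gradients of the $h_{a_io}$ are as close to orthonormal as we wish. By continuity the same holds for the gradients $u_i$ of $h_{a_i\rho}$, for all $\rho$ in a ball $V\subset U$ around $o$ that avoids the $a_i$. We take them so close to orthonormal that:
\begin{itemize}\itemsep0pt
\item[(A)] $u_1,u_2,u_3$ are linearly independent and $|u_i\cdot u_j|\le0.9$ for $i\ne j$.
\item[(B)] Among any three unit vectors, one from each plane $\mathrm{span}(u_i,u_j)$, two have inner product at most $0.9$ in absolute value.
\item[(C)] Every unit vector has a projection of length at most $0.9$ onto one of these planes.
\end{itemize}
This is possible because, for orthonormal vectors, (B) holds with $\sqrt{1/2}$ and (C) with $\sqrt{2/3}$ in place of $0.9$.

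{\em Definition of the loss.} By (A), the triangles $a_i,\rho,a_j$ are wide. By (\ref{eqTri}) and (B), so is $a_1,a_2,a_3$. Hence we can fix affine functions $\ell^1,\ell^2,\ell^3$ such that each $\ell^i-\ell^j$ is a positive multiple of $h_{a_ia_j}$. For $\rho\in V$, (\ref{eqTri}) gives
\[
 \ell^i-\ell^j=c_{ij}h_{a_i\rho}-c_{ji}h_{a_j\rho}
\]
with unique positive coefficients, which are continuous in $\rho$. Sum over $(i,j)=(1,2),(2,3),(3,1)$. Linear independence shows that $c_{ij}=:c_i(\rho)$ does not depend on $j$. Therefore
\[
 \ell_\rho:=\ell^i-c_i(\rho)\,h_{a_i\rho}
\]
does not depend on $i$.

{\em Verification.} Let $\rho\ne\sigma$ be in $V$, and let $i,j$ be the indices that (C) provides for the gradient of $h_{\rho\sigma}$. The triangle $a_i,\rho,\sigma$ is wide, so by (\ref{eqTri})
\[
 \ell_\rho-\ell_\sigma=c_i(\sigma)h_{a_i\sigma}-c_i(\rho)h_{a_i\rho}=b\,h_{a_i\rho}+\beta\,h_{\rho\sigma}\qquad\mbox{with }\beta>0.
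\]
An equation of the same form holds for $j$. By (C), $h_{a_i\rho},h_{a_j\rho},h_{\rho\sigma}$ are linearly independent, so $b=0$. Thus $\ell_\rho-\ell_\sigma$ is a positive multiple of $h_{\rho\sigma}$.\qed

\paradot{Uniqueness and gluing}
Let continuous families $\ell$ and $\ell'$ represent $\F$ on the same open set. For $\rho\ne\sigma$, the affine functions $\ell_\rho-\ell_\sigma$ and $\ell'_\rho-\ell'_\sigma$ have the same signs on $\Omega$, and both signs occur. Hence
\[
 \ell'_\rho-\ell'_\sigma=c(\rho,\sigma)\,(\ell_\rho-\ell_\sigma)\qquad\mbox{with }c(\rho,\sigma)>0.
\]
If $\ell_\rho,\ell_\sigma,\ell_\tau$ are not collinear, summing around the triangle gives $c(\rho,\sigma)=c(\rho,\tau)$. The map $\ell$ is continuous and injective on an open set of dimension at least 2, so its image is not contained in a line. A collinear triple can therefore be compared with a fourth point off its line. So $c(\rho,\cdot)$ is constant, and $\ell'=c\ell+b$ for a unique $c>0$ and a unique affine function $b$.

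Consequently a local representation can be continued uniquely along any path, through the balls of Lemma \ref{lemLocal}. Since $\Omega$ is simply connected, continuation does not depend on the path. It yields one continuous $\ell$ on $\Omega$ that represents $\F$ near every point, unique as stated in the theorem.

On each ball $V$ we have $\ell_\nu(\nu)<\ell_\rho(\nu)$ for $\rho\ne\nu$. So $\Phi(\nu)=-\ell_\nu(\nu)$ is strictly convex and continuously differentiable on $V$, with tangent $-\ell_\rho$ at $\rho$. A locally strictly convex function on a convex set is strictly convex. Hence $\ell$ is proper, and $(iv)$ holds.

\subsection{Proof of Theorem \ref{thMain}: Sufficiency}\label{secSuff}

Assume $(iv)$. The representation is only local, so the usual averaging argument must be supplemented.

\paradot{Completeness}
Let $\M$ be finite, $C:=\conv\M$, $\rho\notin C$ and $K:=\conv(\M\cup\{\rho\})$. We claim that for every $\sigma\in K\setminus C$, some point of $K$ is closer to $C$ and strictly better in all $\nu\in\M$. Let $\sigma_\eps$ minimize $B(\cdot,\sigma)$ over the compact convex set
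\[
 \{\tau\in K:\dist(\tau,C)\le\dist(\sigma,C)-\eps\}\supseteq C.
\]
As $\eps\to0$ these sets contain points tending to $\sigma$, so $\sigma_\eps\to\sigma$. For $\nu\in\M$, the first-order condition and (\ref{eqBreg}) give
\[
 B(\nu,\sigma)-B(\nu,\sigma_\eps)=B(\sigma_\eps,\sigma)+\big(\nabla\Phi(\sigma_\eps)-\nabla\Phi(\sigma)\big)\cdot(\nu-\sigma_\eps)>0.
\]
So $\sigma_\eps\prec_\nu\sigma$ for small $\eps$, which proves the claim. Apply it to $\rho$ to obtain $\rho'$. The compact set $K\cap\bigcap_{\nu\in\M}A(\nu,\rho')$ has a point nearest to $C$. By the claim this point lies in $C$, and it dominates $\rho$. This proves $(iii)$.

\paradot{Pareto-optimality}
Write $\rho\preceq\xi$ if $\rho\preceq_\nu\xi$ for all $\nu\in\M$. By Carath\'eodory's theorem it suffices to prove, for affinely independent $\M$ and $S:=\conv\M$, that
\[
 \xi\in S,\ \ \rho\preceq\xi\quad\Longrightarrow\quad\rho=\xi.
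\]
By completeness, a counterexample may be assumed to have $\rho\in S$. For $|\M|\le2$ regularity excludes this. We proceed by induction on $|\M|\ge3$, using two facts.
\begin{itemize}\itemsep0pt
\item[(1)] Every point has a neighborhood in which distinct points of $S$ are incomparable. Indeed, for $\sigma=\sum w_\nu\nu\ne\sigma'$ we have $\sum w_\nu(\ell_{\sigma'}(\nu)-\ell_\sigma(\nu))=B(\sigma,\sigma')>0$.
\item[(2)] If $\sigma$ is on the relative boundary of $S$ and $\sigma'\preceq\sigma$, then $\sigma'=\sigma$, by induction.
\end{itemize}
Let $\Gamma(\sigma)$ be the vector $(\F(\nu,\sigma))_{\nu\in\M}$ modulo constant vectors. This maps $S$ into a space of dimension $\dim S$, and points with the same image are comparable. So $\Gamma$ is locally injective by (1) and injective on the boundary by (2). By a theorem of Meisters and Olech \cite{MO63}, a continuous locally injective map from a closed ball of $\R^j$, $j\ge2$, to $\R^j$ that is injective on the boundary is injective. Thus $\Gamma$ is injective. By invariance of domain it maps the interior of $S$ homeomorphically onto an open set.

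Suppose $\rho\preceq\xi$ for distinct $\rho,\xi\in S$. Let $\sigma$ maximize
\[
 m(\sigma):=\min_{\nu\in\M}\big(\F(\nu,\sigma)-\F(\nu,\rho)\big)
\]
over $S$. Since $m(\xi)\ge0=m(\rho)$, we can take $\sigma\ne\rho$. Then $\rho\preceq\sigma$, so $\sigma$ is interior by (2). Let $\M'$ be the set of $\nu$ attaining the minimum. It is a proper subset of $\M$, because $\Gamma(\sigma)\ne\Gamma(\rho)$.

For small $t>0$ choose $\sigma'$ near $\sigma$ with $\Gamma(\sigma')=\Gamma(\sigma)+t\mathbf 1_{\M'}$. Then $\F(\nu,\sigma')-\F(\nu,\sigma)$ equals $s+t$ on $\M'$ and $s$ elsewhere, for some $s$. By (1), $s+t>0$. Hence $m(\sigma')>m(\sigma)$ for small $t$, a contradiction. This proves $(i)$.

\paradot{The global form}
Clearly (\ref{eqGlobal}) implies $(iv)$. Conversely, let $\rho\ne\nu$ and let $A(\nu,\rho)$ be compact. The level set of $\F(\nu,\cdot)$ through $\rho$ is compact and meets every ray from $\nu$ once, so it is homeomorphic to a sphere. The function $\sigma\mapsto\ell_\sigma(\nu)$ is locally constant on it, hence constant. Both functions strictly increase along the rays, so they rank every $\sigma$ against $\rho$ in the same way. This gives (\ref{eqGlobal}) and completes the proof of Theorem \ref{thMain}.\qed

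With the roles exchanged, the last argument also gives (\ref{eqGlobal}) when the sublevel sets of $B(\nu,\cdot)$ are compact.

\section{Application to Sequence Prediction}\label{secApp}

Section \ref{secTot} treats measures that are summed over time. Section \ref{secKL} treats measures that obey data processing.

\subsection{Total Performance Measures}\label{secTot}

Let $\Omega_1$ be the set of strictly positive distributions on $\X$, and let $f$ be a regular measure on $\Omega_1$. The total distances $S_n$, $V_n$ and $D_n$ of \cite{Hut03} all have the form
\begin{equation}\label{eqTot}
 \F_n(\nu,\rho):=\sum_{t=1}^n\sum_{x_{<t}}\nu(x_{<t})\,f\big(\nu(\cdot|x_{<t}),\rho(\cdot|x_{<t})\big),
\end{equation}
where $x_{<t}=x_1\ldots x_{t-1}$. Here no alphabet is exceptional, and the freedom of nonlinear rescaling disappears.

\begin{theorem}[Total Measures]\label{thTot}
Let $N\ge2$ and $n\ge2$. Each of the properties (i)--(iv) holds for $\F_n$ if and only if $f(p,q)-f(p,p)$ is a Bregman divergence (\ref{eqBreg}) on $\Omega_1$.
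\end{theorem}

For example, on a binary alphabet every regular $f$ makes mixtures Pareto-optimal for one step. For the absolute or the Hellinger distance this fails as soon as two steps are added up.

\paradot{Proof}
Along the segment from $\nu$ to $\rho\ne\nu$, each conditional distribution moves monotonically along a segment, and at least one of them moves strictly. So $\F_n$ is regular and Theorem \ref{thMain} applies. If $f(p,q)-f(p,p)$ is the regret of a proper loss, then $\F_n(\nu,\rho)-\F_n(\nu,\nu)$ is the regret of that loss summed over time, so $(iv)$ holds.

Conversely assume $(i)$. Identify $\X$ with the integers modulo $N$. Let $q=\sum_{x\in\X}\alpha_xp_x$ be a mixture of $N$ not necessarily distinct points of $\Omega_1$, and let $q'\in\Omega_1$. Define
\[
 \nu_j(x_1x_2):=\alpha_{x_1+j}\,p_{x_1+j}(x_2)\quad(j\in\X),\qquad\rho(x_1x_2):=q'(x_2)/N,
\]
with all later symbols uniform. The uniform mixture of the $\nu_j$ has $\xi(x_1x_2)=q(x_2)/N$. With $\Delta:=f(\cdot,q')-f(\cdot,q)$ we get, for every $j$,
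\[
 \F_n(\nu_j,\rho)-\F_n(\nu_j,\xi)=\sum_x\alpha_x\Delta(p_x).
\]
By $(i)$ this number is nonnegative. The convex envelope of $\Delta$ at $q$ is the infimum of such $N$-point averages \cite[Cor.~17.1.5]{Roc70}. So the envelope is nonnegative at the interior point $q$ and has a subgradient there. Repeating the argument with $q$ and $q'$ exchanged, we find affine functions with
\begin{equation}\label{eqSand}
 m^-\le\Delta\le m^+,\qquad m^-(q)=0=m^+(q').
\end{equation}

Put $q_s:=q+s(q'-q)$ and fix $\eta>0$ with $q_{1+\eta}\in\Omega_1$. For $0\le j<k$ apply (\ref{eqSand}) to the pair $q_{j/k},q_{(j+1)/k}$, obtaining $m_j^\pm$. Summing gives $\sum_jm_j^-\le\Delta\le\sum_jm_j^+$. Let $e_j:=m_j^+(q_{j/k})\ge0$. Then $m_j^+(q_s)=e_j(j+1-ks)$, so
\[
 \Delta(q_{1+\eta})\le-k\eta\sum_je_j,\qquad\mbox{hence}\qquad\sum_je_j\to0\ \mbox{ as }k\to\infty.
\]
The affine function $m_j^+-m_j^-$ is nonnegative on the simplex and equals $e_j$ at $q_{j/k}$. It is therefore at most $e_j/\lambda$ everywhere, where $\lambda$ is the smallest coordinate of $q$ and $q'$. So $\Delta$ is a uniform limit of affine functions, and is affine. For any fixed $q_*$, the family $\ell_q:=f(\cdot,q)-f(\cdot,q_*)$ is thus a proper loss with regret $f(p,q)-f(p,p)$.\qed

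\subsection{Relative Entropy}\label{secKL}

Many statistical distances cannot increase when both arguments are passed through the same channel. We need only the following special case:
\begin{equation}\label{eqDP}
 \F(\nu,\rho T)\le\F(\nu,\rho)\qquad\mbox{for every stochastic matrix $T$ with }\nu T=\nu.
\end{equation}

\begin{theorem}[Ordinal Characterization of Relative Entropy]\label{thKL}
Let $d\ge3$ and let $\F$ be regular and satisfy (\ref{eqDP}). Each of the properties (i)--(iv) holds if and only if
\[
 \F(\nu,\rho)=g_\nu\Big(\sum_x\nu(x)\ln\frac{\nu(x)}{\rho(x)}\Big)\qquad\mbox{with strictly increasing }g_\nu.
\]
\end{theorem}

In particular, total variation, Hellinger distance and Jensen--Shannon divergence violate both $(ii)$ and $(iii)$. They have noncompact sublevel sets in $\Omega$, and relative entropy does not.

\paradot{Proof}
The displayed form gives $(iv)$ with the logarithmic loss. Conversely assume $(iv)$. Let $\rho$ and $\sigma$ differ only at two outcomes $i,j$, and let $\nu(i):\nu(j)=\sigma(i):\sigma(j)$. Let $T$ redraw the outcomes $i,j$ in this ratio and fix the others. The matrices $(1-s)\mathrm{Id}+sT$ fix $\nu$ and move each point of $[\rho,\sigma]$ towards $\sigma$. By (\ref{eqDP}), $\F(\nu,\cdot)$ is nonincreasing along this segment. By local representation so is the expected loss, whence $\ell_\sigma(\nu)\le\ell_\rho(\nu)$.

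Let $\nu$ tend to the point mass at $x\notin\{i,j\}$. This gives $\ell_{x\sigma}\le\ell_{x\rho}$, and equality follows by symmetry. Any two points of $\Omega$ that agree at $x$ are joined by finitely many such moves. Hence $\ell_{x\rho}=\phi_x(\rho(x))$ for continuous functions $\phi_x$ on $(0,1)$.

The rest is the classical fact that local proper losses are logarithmic \cite{Sav71}. Put $\chi_x(p):=p\phi_x(p)-\int_{1/2}^p\phi_x$. Since $-\ell_\nu$ is tangent to $\Phi$ at $\nu$, the function $\sum_x\chi_x(\nu(x))$ has derivative zero on $\Omega$. So $\chi_i(p)+\chi_j(q)$ depends only on $p+q$ when $p+q<1$. By continuity the $\chi_x$ are affine with a common slope $-c$. It follows that $\phi_x$ is differentiable with $p\phi_x'(p)=-c$. Thus $B$ is $c$ times the relative entropy, and $c>0$ by properness. Its sublevel sets are compact, so the representation is global.\qed

\section{General Action Spaces}\label{secAct}

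So far, different predictors could always be told apart by their performance. Often only a decision based on the forecast is evaluated, such as a vector of estimates or a portfolio. This section shows that expected loss remains necessary when the decision has at least three degrees of freedom.

Let $\Y\subseteq\R^k$ be open and let $\G:\Omega\times\Y\to\R$ be continuous. Suppose that $\G(\nu,\cdot)$ has a unique minimizer $\Lambda(\nu)$, and that $\Lambda:\Omega\to\Y$ is onto and continuously differentiable with derivative of rank $k$. Acting on $\rho$ in environment $\nu$ has performance $\F(\nu,\rho):=\G(\nu,\Lambda(\rho))$. For $k<d$ this measure is not regular.

\begin{theorem}[General Actions]\label{thAct}
Let $k\ge3$ and let $\F$ satisfy (ii). Then there is a continuous loss $\ell_{xy}$ with the following property. For every compact $K\subset\Omega$, every $y_0\in\Y$ has a neighborhood $V$ such that
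\[
 \G(\nu,y)\le\G(\nu,y')\iff\ell_y(\nu)\le\ell_{y'}(\nu)\qquad\mbox{for all }y,y'\in V,\ \nu\in K.
\]
If all level sets of all $\G(\nu,\cdot)$ are connected, then $\G(\nu,y)=g_\nu(\ell_y(\nu))$ with strictly increasing $g_\nu$. Conversely, this form implies (i).
\end{theorem}

\paradot{Proof}
{\em Fibers.} By $(ii)$, a mixture of two environments with the same optimal action has that optimal action too. So the fibers of $\Lambda$ are convex. They are also closed submanifolds of $\Omega$ without boundary, hence intersections of $\Omega$ with flats of dimension $d-k$. Thus $\Lambda$ is injective on every line not contained in a fiber. As in Section \ref{secStat}, $\F(\mu,\cdot)$ strictly increases along every ray from $\mu$ that leaves the fiber of $\mu$.

Fix $y_0$, with fiber $J\cap\Omega$, and let $T$ be the direction space of the flat $J$. Let $\Omega'\supset K$ be open and convex, meet $J$, and have compact closure in $\Omega$. Choose $c>0$ so that the $4c$-neighborhood of $\Omega'$ lies in $\Omega$, and put $C:=\{t\in J:\dist(t,\Omega')\le c\}$. Call a flat {\em steep} if each of its unit directions has a component of length at least $c/(2\,\mathrm{diam}\,\Omega)$ in $T^\perp$. A steep line lies in a steep $k$-flat: add the directions of $T^\perp$ orthogonal to it.

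{\em Steep lines.} For $y\ne y'$ let $I$ be the set of environments indifferent between $y$ and $y'$. We claim that there is $r\in(0,c/2)$ such that, for all $y,y'$ near $y_0$,
\begin{equation}\label{eqSteep}
 \begin{array}{c}\mbox{if a steep line $L$ contains distinct $\mu,\nu\in I$ with $\dist(\mu,C)<r$,}\\ \mbox{then $L\cap\Omega\subseteq I$.}\end{array}
\end{equation}
The derivative of $\Lambda$ has kernel $T$ on $C$. By the inverse function theorem and compactness, there is $R>0$ with the following properties, uniformly for $\mu$ near $C$ and steep $k$-flats $E\ni\mu$. On the closed $R$-ball around $\mu$ in $E$, the map $\Lambda$ is injective and covers a fixed neighborhood of $y_0$. On the boundary of this ball, $\F(\mu,\cdot)-\F(\mu,\mu)$ is bounded below by a positive constant. Hence, for small $r$ and $y$ near $y_0$, the set $A:=\{\sigma\in E\cap\Omega:\F(\mu,\sigma)\le\G(\mu,y)\}$ is a compact subset of the ball.

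Under $(ii)$, the proofs of Lemmas \ref{lemBasic}--\ref{lemLine} use regularity in only two ways: $\F(\mu,\cdot)$ strictly increases along rays from $\mu$, and $\rho\prec_\rho\sigma$ for distinct $\rho,\sigma\in A$. Both hold in $E\cap\Omega$. Lemma \ref{lemLine}, applied in a steep $k$-flat $E\supset L$, gives (\ref{eqSteep}).

{\em Hyperplanes.} For $t\in C$ let $E_t:=t+T^\perp$, and let $U_t$ be the open $r$-ball around $t$ in $E_t$. If $y,y'$ are near $y_0$, both are values of $\Lambda$ on every $U_t$. By (\ref{eqSteep}) and the proof of Lemma \ref{lemFlat}, $I\cap E_t=H_t\cap\Omega$ for a hyperplane $H_t$ of $E_t$ that meets $U_t$.

Apply (\ref{eqSteep}) to $\mu\in H_t\cap U_t$ and $\nu\in H_{t'}$ with $c<|\nu-t'|<2c$. These points range over nonempty open subsets of $H_t$ and $H_{t'}$, so
\[
 (1-s)H_t+sH_{t'}\subseteq H_{(1-s)t+st'}\qquad(0<s<1).
\]
Thus the $H_t$ are parallel and their offset is affine in $t$. So $H_t=H\cap E_t$ for a single hyperplane $H$, and $I$ agrees with $H$ at all points of $\Omega$ whose orthogonal projection onto $J$ lies in $C$. Any other $\nu\in\Omega'$ has distance more than $c$ from $J$. Join it to some $\mu\in H_t\cap U_t$, with $t$ interior to $C$ in $J$. This line is steep and its points near $\mu$ project into $C$, so (\ref{eqSteep}) shows that $\nu\in I$ if and only if $\nu\in H$. Hence $I\cap\Omega'=H\cap\Omega'$.

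{\em The loss.} Fix $o\in J\cap\Omega'$. Actions $y,y'$ near $y_0$ are optimal in environments near $o$. So both strict preferences occur near $o$, and we obtain functions $h_{yy'}$ as in Lemma \ref{lemFlat}, valid on $\Omega'$, whose zero sets pass near $o$. The proof of Lemma \ref{lemLocal} now applies to actions near $y_0$. The only change is that $e$ is taken orthogonal to $T$ as well as to $W$, which is possible since $k\ge3$. The disc then misses $J$, and the reference action is the image under $\Lambda$ of the point found in it.

The uniqueness argument of Section \ref{secCon} is unchanged. It shows that the germ of the loss at $y_0$, up to $\ell\mapsto c'\ell+b$, does not change when $\Omega'$ is enlarged. Continue the germ at $\Lambda(\nu)$ as $\nu$ moves along paths in the simply connected set $\Omega$. The result is constant on each fiber, because fibers are connected. It therefore defines the required loss on $\Y$.

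If the level sets of $\G(\nu,\cdot)$ are connected, $\ell_y(\nu)$ is constant on each of them and so is a function of $\G(\nu,y)$. Any two values of $\G(\nu,\cdot)$ are taken by $\F(\nu,\cdot)$ on one ray from $\nu$, along which both quantities strictly increase. So this function is strictly increasing.

The converse is the argument of \cite[Thm.~6]{Hut03}. An action $y$ dominating $\Lambda(\xi)$ would satisfy $\ell_y(\xi)=\sum w_\nu\ell_y(\nu)<\ell_{\Lambda(\xi)}(\xi)$, contrary to the definition of $\Lambda(\xi)$.\qed

\section{Miscellaneous}\label{secMisc}

Section \ref{secSharp} shows that three features of Theorem \ref{thMain} cannot be improved. Section \ref{secComp} relates it to earlier characterizations, and Section \ref{secOut} lists cases it does not cover.

\subsection{Sharpness}\label{secSharp}

Let $\F(\nu,\rho)=\|\nu-\rho\|$ for a strictly convex, non-Euclidean norm. This measure is regular. It is not decision-theoretic: otherwise, by scaling, the set of points equidistant from any two points would be a hyperplane, and this characterizes Euclidean norms \cite{Jam45}.

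\paradot{Two environments do not suffice}
If $\rho$ is at least as good as $\xi\in(\nu,\tau)$ for both $\nu$ and $\tau$, then $\|\nu-\rho\|+\|\rho-\tau\|\le\|\nu-\tau\|$. Strict convexity puts $\rho$ on the segment, and then $\rho=\xi$. So all mixtures of two environments are Pareto-optimal.

\paradot{Three outcomes do not suffice}
For $d=2$ the same measure satisfies $(i)$, as is known from location theory \cite{Phe58,DM86}. Indeed, let $v=\rho-\xi\ne0$, and choose $e$ on the unit circle of the norm with a supporting line parallel to $v$. Write $\nu-\xi=se+tv$. The function $t\mapsto\|se+tv\|$ strictly decreases for $t\le0$, so $\rho\preceq_\nu\xi$ forces $t>0$. Hence $\xi$ is not a mixture of such $\nu$.

\paradot{The representation need not be global}
Take four outcomes and let $s(\nu,\rho)$ be the squared Euclidean distance. Let $\chi\ge0$ be continuous, equal to 1 at the uniform distribution, and zero outside a small neighborhood of it. Put
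\[
 \F(\nu,\rho):=s(\nu,\rho)+\chi(\nu)\,\mathbf 1[\rho(1)>\tfrac12]\,\max\{s(\nu,\rho)-0.6,\,0\}.
\]
For uniform $\nu$ and $\rho(1)=\frac12$ we have $s\le\frac14$, so the second term vanishes near $\rho(1)=\frac12$. Thus $\F$ is regular and is locally represented by the square loss. But $s\to\frac34$ at the vertices, so the uniform environment ranks two symmetric predictors near vertices 1 and 2 differently. By uniqueness of the loss, (\ref{eqGlobal}) fails.

\subsection{Earlier Characterizations}\label{secComp}

\paradot{Complete classes}
For a given loss, the optimality of Bayes rules is classical \cite{Wal50}. Predd et al.\ \cite{PSL09} prove a version for proper scoring rules with the Bregman projection that we used in Section \ref{secSuff}. Ryabko \cite{Rya18} shows that, under logarithmic loss, mixtures over an arbitrary class match any predictor up to $O(\log n)$. These results fix the performance measure. Theorem \ref{thMain} determines the measures for which optimality holds.

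\paradot{Minimizers of averages}
Bregman divergences are known to be the only functions for which the mean $\sum w_\nu\nu$ always minimizes $\sum w_\nu\F(\nu,\cdot)$, under various regularity conditions \cite{Sav71,BGW05,AF12}. Heskes \cite{Hes25} gives a related characterization through bias-variance decompositions. Such hypotheses add values of $\F$ across environments, with the same weights as in the mixture. They already fail for the unsquared Euclidean distance, which satisfies $(i)$. The second half of the proof of Theorem \ref{thTot} is a version of the result on means for continuous $f$.

\paradot{Normed spaces}
For $\F(\nu,\rho)=\|\nu-\rho\|$ in dimension at least three, agreement of Pareto sets with convex hulls forces an inner product. This belongs to a line of results running from Kakutani \cite{Kak39} through Phelps \cite{Phe58} to Durier and Michelot \cite{DM86}. Theorem \ref{thMain} has the same dimension threshold, but does without translation invariance, homogeneity, symmetry and convexity.

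\paradot{Expected utility}
Gilboa and Schmeidler \cite{GS03} derive expected utility from rankings indexed by probabilities. They postulate that a preference between {\em any} two acts is preserved when probabilities are mixed, together with a diversity condition. Our hypothesis $(ii)$ concerns only the act that is optimal for the mixture. Lemmas \ref{lemRot}--\ref{lemFlat} derive the local form of their postulate from it.

\paradot{Data processing}
That relative entropy is, up to a factor, the only Bregman divergence obeying data processing on three or more outcomes is known \cite{JCN14,Har17}. Theorem \ref{thKL} replaces the Bregman assumption by optimality of mixtures.

\subsection{Outlook}\label{secOut}

\paradot{Small action spaces}
We have not classified the measures that satisfy $(i)$ for $d=2$, or for action spaces with $k\le2$. The methods also give no converse for finite action spaces, such as that of the error loss.

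\paradot{Infinite alphabet and horizon}
The proof of Theorem \ref{thMain} applies to any open convex set of finite dimension at least three. It therefore produces a loss on each such slice of an infinite-dimensional class. Further conditions will be needed to write the resulting affine functions as integrals.

\paradot{Size of the improvement}
It would be useful to bound how much a mixture can be improved in terms of the distance of $\F$ from the decision-theoretic measures.

\section{Summary}\label{secSum}

For regular performance measures on at least four outcomes, Pareto-optimality of Bayes mixtures and completeness of Bayes mixtures are the same property. Both hold exactly when performance is locally an increasing function of an expected loss, and the loss is then essentially unique. Any failure is witnessed by three environments. For measures summed over time the summand must be a Bregman divergence, and under data processing only relative entropy remains, up to rescaling. Expected loss is also necessary for decisions with three or more continuous parameters. In these settings, the restriction to expected loss in the known optimality theorems for Bayesian prediction is forced by their conclusion.

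\begin{thebibliography}{BGW05}\small\itemsep0pt
\bibitem[AF12]{AF12} J.~Abernethy and R.~Frongillo. A characterization of scoring rules for linear properties. In {\em Proc.\ 25th Conference on Learning Theory}, 2012.
\bibitem[BGW05]{BGW05} A.~Banerjee, X.~Guo, and H.~Wang. On the optimality of conditional expectation as a Bregman predictor. {\em IEEE Trans.\ Inform.\ Theory}, 51:2664--2669, 2005.
\bibitem[DM86]{DM86} R.~Durier and C.~Michelot. Sets of efficient points in a normed space. {\em J.\ Math.\ Anal.\ Appl.}, 117:506--528, 1986.
\bibitem[Fan61]{Fan61} K.~Fan. A generalization of Tychonoff's fixed point theorem. {\em Math.\ Ann.}, 142:305--310, 1961.
\bibitem[GS03]{GS03} I.~Gilboa and D.~Schmeidler. A derivation of expected utility maximization in the context of a game. {\em Games and Economic Behavior}, 44, 2003.
\bibitem[Har17]{Har17} P.~Harremo\"es. Divergence and sufficiency for convex optimization. arXiv:1701.01010, 2017.
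\bibitem[Hes25]{Hes25} T.~Heskes. Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581, 2025.
\bibitem[Hut03]{Hut03} M.~Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. {\em J.\ Machine Learning Research}, 4:971--1000, 2003. arXiv:cs/0311014.
\bibitem[Jam45]{Jam45} R.~C.~James. Orthogonality in normed linear spaces. {\em Duke Math.\ J.}, 12:291--302, 1945.
\bibitem[JCN14]{JCN14} J.~Jiao, T.~Courtade, A.~No, K.~Venkat, and T.~Weissman. Information measures: the curious case of the binary alphabet. {\em IEEE Trans.\ Inform.\ Theory}, 60:7616--7626, 2014.
\bibitem[Kak39]{Kak39} S.~Kakutani. Some characterizations of Euclidean space. {\em Japan.\ J.\ Math.}, 16:93--97, 1939.
\bibitem[MO63]{MO63} G.~H.~Meisters and C.~Olech. Locally one-to-one mappings and a classical theorem on schlicht functions. {\em Duke Math.\ J.}, 30:63--80, 1963.
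\bibitem[Phe58]{Phe58} R.~R.~Phelps. Convex sets and nearest points II. {\em Proc.\ Amer.\ Math.\ Soc.}, 9:867--873, 1958.
\bibitem[PSL09]{PSL09} J.~Predd, R.~Seiringer, E.~Lieb, D.~Osherson, H.~V.~Poor, and S.~Kulkarni. Probabilistic coherence and proper scoring rules. {\em IEEE Trans.\ Inform.\ Theory}, 55, 2009. arXiv:0710.3183.
\bibitem[Roc70]{Roc70} R.~T.~Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.
\bibitem[Rya18]{Rya18} D.~Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.
\bibitem[Sav71]{Sav71} L.~J.~Savage. Elicitation of personal probabilities and expectations. {\em J.\ Amer.\ Statist.\ Assoc.}, 66:783--801, 1971.
\bibitem[Wal50]{Wal50} A.~Wald. {\em Statistical Decision Functions}. Wiley, 1950.
\end{thebibliography}
\end{document}
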